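# Three Running-Time Regimes for Kendall's Perfect Simulation of the Repulsive Area-Interaction Process with Square Grains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kendall (1998) samples the repulsive area-interaction point process exactly by running a lower and an upper process until they agree. He suggested that the cost is nearly linear in the area of the window unless the parameters are extreme. We determine when agreement is fast, up to absolute constant factors in the strength of repulsion, in the planar setting of his experiments: a square grain, a square window of side $L$, and empty boundary conditions. Take the grain to have unit area, and write $\lambda$ for the activity and $\beta=\log(1/\gamma)$ for the repulsion. For large $\lambda$ there are three regimes. The time to agreement is of order $\log L$ when $\beta\ll\lambda$, is $e^{\Theta(L)}$ when $\lambda\ll\beta\ll e^\lambda/\lambda$, and is $e^{\Theta(L^2)}$ when $\beta\gg e^\lambda/\lambda$. For small $\lambda$ both thresholds are of order $\log(1/\lambda)$. The middle regime is caused by the edge of the window and disappears on a torus. On the torus we also exhibit parameters for which all the trajectories being bounded coalesce in time $O(L^2)$, while the algorithm needs time $e^{\Theta(L^2)}$ to detect this.

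KEYWORDS: PERFECT SIMULATION; AREA-INTERACTION POINT PROCESS; DOMINATED COUPLING FROM THE PAST; EDGE EFFECTS; ORIENTED PERCOLATION.

AMS SUBJECT CLASSIFICATION: 60G55, 60K35, 65C05.

## 1: The Cost of Perfect Simulation.

Coupling from the past (Propp & Wilson, 1996) removes initialization bias from a simulation at the price of a random running time. Kendall (1998) brought the method to point processes. For repulsive interactions he introduced a cross-over, in which births in an upper process are tested against a lower process and vice versa. The device was developed further by Häggström & Nelander (1998) and Kendall & Møller (2000).

The first question in Kendall's conclusion asks for bounds on the running time. He proposed a cost of about $L^2(\log L)^2$ in a window of side $L$, for parameters "which are not too extreme". A run of duration $t$ involves sorting about $L^2t$ births and deaths, so this corresponds to a duration of order $\log L$. He also observed that the process is nearly Poisson at high activity, where one might hope for the algorithm to be at its best.

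Most later analysis gives sufficient conditions for speed when the dominating process is dilute. See Ferrari, Fernández & Garcia (2002) for clans of ancestors, Huber (2012) for Strauss processes, and Huber, Villella, Rozenfeld & Xu (2012) for hard discs. For repulsive pair potentials, other exact algorithms are efficient over a wider range (Anand *et al.*, 2023; Göbel *et al.*, 2026), but area interaction is not a pair potential.

In the other direction, Moka & Kroese (2020) record the logarithmic lower bound that comes from waiting for the initial points to die. Failure of couplings and of bounding processes has been studied numerically in other models by Bernard, Chanal & Krauth (2010) and Péron & Budzynski (2026). We know of no earlier super-logarithmic lower bound on the duration of Kendall's cross-over algorithm for the area-interaction process.

Here we give upper and lower bounds at every activity, with thresholds that match up to absolute constants. The mechanism is informally as follows. Suppose that the grains of the lower process leave a hole of area $v$, and that the upper process covers it. The lower process then has no incentive to fill the hole. The upper process fills it about $e^{\beta v}$ times over, and the last of these points survives for a time of about $\beta v$. Meanwhile those points conceal any further holes that open nearby.

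In the interior, deaths uncover area at rate about $\lambda e^{-\lambda}$ per unit area. Along the edge, where grains protrude from the window, they uncover area at the far greater rate $1/\lambda$ per unit length. This suggests two thresholds, $\beta\approx e^\lambda/\lambda$ and $\beta\approx\lambda$.

Section 2 states the results. Section 3 proves the upper bounds by refining the percolation arguments of Kendall and of Ferrari, Fernández & Garcia. Section 4 proves the lower bounds by comparison with oriented percolation, in the manner of Bramson & Durrett (1988). The main work there is to show that disagreement can invade an arbitrary neighbouring configuration.

We write $|\cdot|$ for area, $\oplus$ for Minkowski addition, and $\#$ for cardinality. Distances are in the maximum norm unless stated otherwise. The symbol $C_0$ denotes an absolute constant, and $a$ a constant depending only on $\lambda$ and $\beta$. Both may change from line to line.

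## 2: The Area-Interaction Point Process and its Bounding Processes.

Let $G=[-\frac12,\frac12]^2$ and $W=[0,L]^2$, with $L$ a large integer. Fix $\lambda>0$ and $\beta=\log(1/\gamma)>0$. The target process has density proportional to
$$\lambda^{\#X}e^{\beta|X\oplus G|}$$
with respect to the unit Poisson process on $W$. As in Kendall's paper, the area is measured in the whole plane. We say that $X$ *covers* the subsets of $X\oplus G$, and we set
$$v(x;X)=|(x+G)\setminus(X\oplus G)|,\qquad \varphi(v)=\lambda(e^{\beta v}-1).$$

The simulation is driven by a Poisson process of points $(x,s,\ell,u)$ in $W\times\mathbb R\times(0,\infty)\times[0,\lambda e^\beta]$, with intensity $e^{-\ell}\,dx\,ds\,d\ell\,du$. Such a point is born at position $x$ at time $s$, has lifetime $\ell$, and carries the mark $u$. (Kendall's mark is $u/(\lambda e^\beta)$.) Call the point *free* if $u\le\lambda$.

A *trajectory* $Y$ starts from a set of living points that includes all the living free ones. It loses points when they die, and accepts a birth when $u\le\lambda e^{\beta v(x;Y)}$.

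The bounding processes of Kendall's Proposition 7 are defined as follows. Initially $Y^{\min}$ consists of the living free points and $Y^{\max}$ of all living points. A birth is accepted
$$\text{in } Y^{\max}\text{ if } u\le\lambda e^{\beta v(x;Y^{\min})},\qquad\text{in } Y^{\min}\text{ if } u\le\lambda e^{\beta v(x;Y^{\max})}.$$

The following facts hold by induction over births and deaths. All living free points belong to $Y^{\min}$. Every trajectory stays between $Y^{\min}$ and $Y^{\max}$. A pair started earlier stays between a pair started later. Finally, once the two processes agree they continue to agree.

Let $T$ be the infimum of those $t$ for which the pair started at time $-t$ agrees at time $0$. The algorithm must look back at least this far. By stationarity, $T$ has the law of the first time of agreement of the pair started at time $0$, and we use this forward description. Put
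$$b_1(\lambda)=\lambda+\log(1+1/\lambda),\qquad b_2(\lambda)=\frac{e^\lambda}{1+\lambda}+\log(1+1/\lambda).$$

**Theorem 1:**

*There are absolute constants $0<c<C$ such that the following hold for all fixed $\lambda,\beta>0$, as $L\to\infty$.*

*(a) If $\beta\le c\,b_1(\lambda)$ then $\mathbb E T\le a\log L$.*

*(b) If $\beta\ge C\,b_1(\lambda)$ then $\mathbb P[T\ge e^{L}]\to1$.*

*(c) If $\beta\le c\,b_2(\lambda)$ then $\mathbb E T\le e^{aL}$.*

*(d) If $\beta\ge C\,b_2(\lambda)$ then $\mathbb P[T\ge e^{L^2}]\to1$.*

*For all parameters, $\mathbb P[T\ge\log L]\to1$ and $\mathbb E T\le e^{aL^2}$.*

Thus $\log T$ is of exact order $L$ throughout the range $Cb_1\le\beta\le cb_2$, which is non-empty for large $\lambda$.

**Theorem 2:**

*Replace $W$ by the torus of side $L$. The constants $c,C$ can be chosen so that the following also hold.*

*(a) If $\beta\le c\,b_2(\lambda)$ then $\mathbb E T\le a\log L$.*

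*(b) If $\beta\ge C\,b_2(\lambda)$ then $\mathbb P[T\ge e^{L^2}]\to1$.*

*(c) If $\lambda\ge C$ and $\log\beta\le e^{\lambda/9}$ then, with probability tending to one, all trajectories started at time $0$ agree by time $aL^2$.*

For large $\lambda$ the ranges in (b) and (c) overlap widely.

Two elementary facts will be used repeatedly. For $M\ge1$, let $F^M(t)$ be the set of free points alive at time $t$ whose age is at most $M$. It is a Poisson process of intensity $\lambda(1-e^{-M})\ge\lambda/2$.

**Proposition 3:**

*A given subset of $W$ of area $\alpha$ is empty of $F^M$ at some moment of a given time interval of length $t$ with probability at most*
$$(1+\lambda\alpha t)\exp\{-\lambda\alpha(1-e^{-M})\}.$$

*Proof.* Either the set is empty at the start, or some point leaves $F^M$ when no other is present in the set. Departures, by death or by ageing, occur at rate $\lambda\alpha$. Now apply the Mecke formula. ∎

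Given a number $\mu>\lambda$, call a point *light* if $u\le\mu$ and *heavy* otherwise.

**Proposition 4:**

*Let $Y$ be $Y^{\min}$ or a trajectory. Let $A\subseteq W$, and let $I$ be an interval of positive times. Let $V$ be the area of the part of $A\oplus G$ that $F^1$ fails to cover at some moment of $I$. Then $Y$ never contains more than $\beta V/\log(\mu/\lambda)$ heavy points born in $A$ during $I$.*

*Proof.* List the points of this kind that are present at a given time, in order of birth. When each was born, a part of its grain of area at least $\beta^{-1}\log(\mu/\lambda)$ was not covered by $Y$. That part was therefore covered neither by $F^1$ nor by the earlier points of the list. So these parts are disjoint subsets of a set of area $V$. ∎

## 3: Chains of Discrepancies and the Upper Bounds.

A *discrepancy* is a point of $Y^{\max}\setminus Y^{\min}$. A non-free point alive at time $0$ is a discrepancy until it dies. The number of these that survive to time $\log L$ is Poisson with mean $\varphi(1)L$. Hence $\mathbb P[T\ge\log L]\to1$.

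Fix $M\ge1$. Call a non-free point *relevant* if $u\le\lambda e^{\beta v(x;F^M(s))}$. A discrepancy born after time $0$ is relevant, and is born within distance $1$ of a living discrepancy. So disagreement at time $t$ yields a *chain* of non-free points $z_0,\dots,z_r$ with the following properties:

* $z_0$ is alive at time $0$, and $z_r$ is alive at time $t$;
* each later $z_i$ is relevant, and is born after time $0$, during the life of $z_{i-1}$ and within distance $1$ of it.

Divide $W$ into unit *cells* $Q$, and time into *slots* $[kM,(k+1)M)$. The pair $(Q,k)$ is a *block*. Set $R(Q,k)=0$ if no relevant point is born in the block. Otherwise set $R(Q,k)=2+\lfloor\ell_{\max}/M\rfloor$, where $\ell_{\max}$ is the longest lifetime of such a point.

A *path* is a sequence of distinct blocks $(Q_0,k_0),\dots,(Q_r,k_r)$, with consecutive cells equal or touching, together with an integer $k_{r+1}$, such that
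$$0\le k_{i+1}-k_i<R(Q_i,k_i)\qquad(0\le i\le r).$$
The path *reaches* slot $k_{r+1}$. After loops are erased, the blocks of any final segment $z_i,\dots,z_r$ of a chain, with $i\ge1$, form a path reaching the slot that contains $t$.

Two blocks *conflict* if their cells differ by at most $2$ in each coordinate and their slots by at most $1$. Each block conflicts with at most $75$ blocks, including itself. The values of $R$ on a conflict-free family are independent. The law of $R$ has an exponential tail, and depends only on whether the cell is an interior, side or corner cell.

**Proposition 5:**

*There is an absolute $\varepsilon_0>0$ with the following property. Let $S$ be a set of cells, and suppose that $\mathbb ER\le\varepsilon_0$ for all blocks outside $S$. Then there is $\theta>0$, independent of $L$, such that a path avoiding $S$ leads from a given block to a slot at least $g$ later with probability at most $e^{-\theta g}$.*

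*Proof.* Let $\pi(g)$ be the maximum of $\mathbb P[R>g]$ over blocks outside $S$. At most three laws occur, so $\sum_{g\ge0}\pi(g)\le3\varepsilon_0$. Choose $\theta\in(0,1]$ such that $\sum_g\pi(g)e^{\theta g}\le\varepsilon:=4\varepsilon_0$.

Consider a candidate path with increments $g_i=k_{i+1}-k_i$. Call the index $i$ *long* if $g_i\ge2$, and let $j$ be the number of long indices. The blocks with long indices form a conflict-free family. Extend it to a maximal conflict-free subfamily of the path, which has at least $(r+1)/75$ members. The candidate is then a path with probability at most
$$\varepsilon^{((r+1)/75-j)_+}\prod_{i\text{ long}}\pi(g_i).$$

Now sum over the cells, the set of long indices and the increments, using $1+e^\theta\le4$ for the other indices. This gives
$$\mathbb E\sum_{\text{paths}}e^{\theta(k_{r+1}-k_0)}\le\sum_{r\ge0}\big(9\cdot2\cdot4\,\varepsilon^{1/75}\big)^{r+1}\le1$$
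for small enough $\varepsilon_0$. Markov's inequality finishes the proof. ∎

**Proposition 6:**

*Under the hypothesis of Proposition 5, with $M$ depending only on $\lambda$, we have $\mathbb ET\le a\,e^{a\#S}\log L$.*

*Proof.* Let $t_0=k^*M$, where $k^*$ is an integer of order $\log L$ with a sufficiently large constant. Condition on the free points and on all points outside $S$. This determines $R$ outside $S$.

Call $(Q,k)$ a *source* if $k<k^*$, the cell $Q\notin S$ touches $S$, and a path avoiding $S$ leads from $(Q,k)$ to slot $k^*$. By Proposition 5 the mean number of sources is at most $a\#S$.

Call a non-free point in $S$ *dangerous* if it is alive at time $t_0$, or is alive during the slot of a source in a cell touching that source. Conditionally, the number of dangerous points is Poisson with mean at most
$$\lambda e^\beta\big(\#S+9(M+1)\,\#\{\text{sources}\}\big).$$
By Markov's inequality and Proposition 5, the following all hold with probability at least $\frac12$:

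* this conditional mean is at most $a\#S$;
* no point outside $S$ lives throughout $[0,t_0/2]$;
* no path avoiding $S$ leads from a slot in $[0,k^*/2]$ to slot $k^*$.

With probability at least $p=\frac12e^{-a\#S}$ there is, in addition, no dangerous point. In that case no chain lasts until $t_0$. Indeed, the last point of a chain to lie in $S$ would be dangerous, and a chain avoiding $S$ is excluded by the last two conditions. Hence $\mathbb P[T\le t_0]\ge p$.

Now take $N$ intervals of length $t_0$, separated by gaps of length $t_0+N$, and restart the pair at the beginning of each. Agreement of any restarted pair forces agreement of the original pair. The $N$ attempts become independent if we delete the points that live throughout a gap. Such points exist with probability at most $N\lambda e^\beta L^2e^{-t_0-N}\le Ne^{-N}$. Therefore
$$\mathbb P[T>N(2t_0+N)]\le(1-p)^N+(N+1)Ne^{-N}.$$
Summing over $N$ gives $\mathbb ET\le C_0t_0/p^2$. ∎

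**Proposition 7:**

*There are absolute constants $\lambda_0$ and $c>0$ such that $\mathbb ER\le\varepsilon_0$ outside $S$ in each of the following cases.*

*(i) $\lambda\le\lambda_0$ and $\beta\le c\max(b_1,b_2)$, with $M=1$ and $S$ empty.*

*(ii) $\lambda>\lambda_0$ and $\beta\le cb_1$, with $M=1$ and $S$ the four corner cells.*

*(iii) $\lambda>\lambda_0$ and $\beta\le cb_2$, with $M=\log\lambda$ and $S$ the cells touching $\partial W$.*

*Proof.* We choose $\lambda_0$ large and then $c$ small. Given the free points, the number of relevant births in a block is Poisson with mean
$$\nu=\iint_{\text{block}}\varphi\big(v(x;F^M(s))\big)\,dx\,ds.$$
The longest of their lifetimes has conditional mean at most $\int_0^\infty\min(1,\nu e^{-t})\,dt\le1+\log(1+\nu)$. Hence
$$\mathbb ER\le3\,\mathbb E\nu\qquad\text{and}\qquad\mathbb ER\le\mathbb E\big[3+M^{-1}\log(1+\nu)\,;\ \nu>0\big].$$

(i) Put $D=e^{\lambda_0}$. Then $e^\beta\le e^{cD}(1+c/\lambda)$, so $\nu\le\lambda_0(e^{cD}-1)+ce^{cD}$. This tends to $0$ with $c$.

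(ii) Here $\beta\le2c\lambda\le\lambda/16$. A square of side $\frac12$ is covered by any point lying in it. So if $x+G\subseteq W$, then $v(x;F^1)=0$ unless one of the four quarters of $x+G$ is empty. That has probability at most $4e^{-\lambda/8}$.

Otherwise we may suppose that $x$ lies at height $y<\frac12$ in a side cell along the bottom of $W$. Consider the vertical strips of width $\frac12$ immediately to the left and right of $x$. Take the least height of a point of $F^1$ in each, and let $h$ be the larger of the two, capped at $1$. Then $\mathbb P[h>t]\le2e^{-\lambda t/4}$. Unless an upper quarter of $x+G$ is empty, we have $v(x;F^1)\le(h-y)_+$. Moreover
$$\mathbb E\big[e^{\beta(h-y)_+}-1\big]\le\frac{2\beta e^{-\lambda y/4}}{\lambda/4-\beta}.$$
Integrating over the block gives $\mathbb E\nu\le4\lambda e^{-\lambda/16}+8\beta/(\lambda/4-\beta)$, which is as small as required.

(iii) Here $\beta\le2ce^\lambda/\lambda$, and $F^M$ has intensity $\lambda-1$. Let $V$ be the area of the part of $Q\oplus G$ that $F^M$ fails to cover at some moment of the slot. Apply Proposition 3 to the sets $\xi+G$ for $\xi\in Q\oplus G$, and to the sixteen squares of side $\frac12$ that make up $Q\oplus G$. We obtain
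$$\mathbb EV\le4(1+\lambda M)e^{1-\lambda},\qquad\mathbb P[\nu>0]\le16(1+\lambda M)e^{-(\lambda-1)/4}.$$
Since $1+\nu\le\lambda Me^{\beta V}$, it follows that $\mathbb ER\le5\,\mathbb P[\nu>0]+8\beta\lambda e^{1-\lambda}$. This too is as small as required. ∎

Propositions 6 and 7 prove Theorem 1(a) and (c). Taking $S$ to be all the cells gives $\mathbb ET\le e^{aL^2}$ for arbitrary parameters. On the torus, case (iii) holds with $S$ empty, and together with case (i) this proves Theorem 2(a).

*Proof of Theorem 2(c).* Take $M=1$ and $\mu=2\lambda$. Condition on the positions of the non-free points alive at time $0$. With probability tending to one there are at most $2\lambda e^\beta L^2$ of them. Fix two subsets of them, and let $Y,Y'$ be the corresponding trajectories. Their symmetric difference propagates along chains, just as discrepancies do.

By Proposition 4, at the end of a slot $Y\cup Y'$ contains at most $8\beta/\log2\le12\beta$ heavy points born in a given block of that slot. By lack of memory, we may draw their residual lifetimes from a fresh list of $\lfloor12\beta\rfloor$ independent unit exponentials attached to the block.

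Set $R'(Q,k)=0$ if $F^1$ covers $Q\oplus G$ throughout the slot. Otherwise set $R'=2+\lfloor\ell'\rfloor$, where $\ell'$ is the largest among the entries of the list and the lifetimes of the light non-free points born in the block (and $\ell'=0$ if there are none). Chains in the symmetric difference give paths for $R'$. This field has the independence and tail properties used in Proposition 5, and
$$\mathbb ER'\le16(1+\lambda)e^{-\lambda/8}\big(3+\log(1+\lambda+12\beta)\big)\le\varepsilon_0$$
under our hypotheses.

Hence $\mathbb P[Y(t)\ne Y'(t)]\le aL^2e^{-\theta t/2}$. There are at most $e^{aL^2}$ pairs of initial patterns, so a union bound completes the proof. ∎

## 4: A Growth Construction and the Lower Bounds.

We run two versions of one construction, one in the bulk and one along the bottom edge.

* In the **bulk** version, $\mu=\lambda+1$ and $\delta=1/32$. We consider the limit $\beta/b_2(\lambda)\to\infty$.
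* In the **edge** version, $\mu=4\lambda$ and $\delta=10^{-8}$. We put $\kappa=\beta/\lambda$ and consider the limit $\kappa\to\infty$ subject to $\kappa\le e^\lambda$.

The notation $o(1)$ refers to these limits, uniformly in $L$ and in the remaining parameter.

The bulk version will prove Theorem 1(d). The restriction $\kappa\le e^\lambda$ then costs nothing in Theorem 1(b). Indeed, suppose that $\beta/b_1$ is large but (d) does not apply. Then $b_2/b_1$ is large, so $\lambda$ is large, and $\kappa\le C_0b_2/\lambda\le e^\lambda$.

### Moves.

Each location $y$ has a few small rectangles attached to it, called its *pads*. A *move* at $y$ uses points of $Y^{\max}$ in the pads of nearby *input* locations to place new points of $Y^{\max}$ in the pads of $y$. It involves a *target* $H$, the set $A=(H\oplus G)\cap W$ of centres whose grains meet $H$, and a *helper region* $B$ disjoint from $A$. In the following descriptions $y$ is the origin.

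*Bulk move.* The pads are the four squares $(\pm(\frac12-2\delta),\pm(\frac12-2\delta))+[-\delta,\delta]^2$. The inputs are $(\pm\frac18,-\frac14)$, and
$$H=[-\delta,\delta]^2,\qquad A=[-\tfrac12-\delta,\tfrac12+\delta]^2,\qquad B=[-2,2]\times[\tfrac34,1].$$
A grain centred in a pad contains $H$. Rotations of this move through multiples of a right angle are also allowed.

*Edge move.* The pads are the two rectangles $(\pm(\frac12-2\delta)+[-\delta,\delta])\times[0,\frac1{2\beta}]$. The input is $(-4\delta,0)$, and
$$H=[-\delta,\delta]\times[-\tfrac12,-\tfrac12+\tfrac1\lambda],\quad A=[-\tfrac12-\delta,\tfrac12+\delta]\times[0,\tfrac1\lambda],\quad B=[\tfrac34,\tfrac54]\times[0,\tfrac1\lambda].$$
A grain centred in a pad covers at least half of $H$. The left-right mirror image of this move is also allowed.

A move is *supported* at a given moment if every pad of its inputs contains a point of $Y^{\max}$. At the edge we also require that $F^1$ covers $[-2,2]\times[\frac12,1]$.

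Moves will be attempted during time intervals called *trials*. A *helper* is a non-free point of $Y^{\max}$ born in $B$ during the current trial.

The difficulty is that heavy points may enter $Y^{\min}\cap A$ at an enormous rate and cover the target. The next proposition shows that whenever they do, useful helpers arrive at a comparable rate, and that only a few such helpers are needed.

**Proposition 8:**

*There is a function of the living helpers, called the level, with values in $\{0,\dots,J\}$ and with the following properties. It jumps upwards at rate at most $16$. Whenever the move is supported, the rate $f$ of heavy births into $Y^{\min}\cap A$ is at most $K$ times the rate $p$ of downward jumps. In the bulk $K=24$ and $J=16$. At the edge $K=64\delta$ and $J=\lceil\log_2\kappa\rceil$.*

*Proof in the bulk.* Divide $[-2,2]$ into consecutive intervals $I_1,\dots,I_{16}$ of length $\frac14$. Call $I_j$ *vacant* if $I_j\times[\frac34,1]$ contains no helper. The level is the number of vacant intervals. Each interval becomes vacant at rate at most $1$.

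Four points, one in each pad of a location, cover the square of half-side $1-3\delta$ about it. So when the move is supported, $Y^{\max}$ covers all of $A\oplus G$ except possibly the strip
$$P=[-1-\delta,1+\delta]\times(\tfrac12,1+\delta].$$
Let $w(s)$ be the area of the part of $P$ that is not covered by $Y^{\max}$ and has abscissa in $[s-\frac12,s+\frac12]$. Then $f\le2\int\varphi(w(s))\,ds$.

A grain centred in $B$ spans the full height of $P$. Since $Y^{\min}\subseteq Y^{\max}$, helpers are born at $(s,t)\in B$ with intensity at least $\varphi(w(s))$. Let $\psi(s)$ equal $\varphi(w(s))$ on vacant intervals and $0$ elsewhere. Then $p\ge\frac14\int\psi$.

Suppose that $w(s)>0$ and that $s$ lies in a non-vacant interval $I_j$, whose helper has abscissa at most $s$. The uncovered set counted by $w(s)$ then has abscissa in $[s+\frac14,s+\frac12]$. Hence $w(s+\frac12)\ge w(s)>0$, and in particular $s+\frac12\in[-2,2]$. Moreover $I_{j+2}$ is vacant, because a helper there would cover that set. The case of a helper to the right of $s$ is symmetric. Thus for almost all $s$,
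$$\varphi(w(s))\le\psi(s-\tfrac12)+\psi(s)+\psi(s+\tfrac12).$$
Integrating gives $f\le6\int\psi\le24p$.

*Proof at the edge.* Let $h$ be the least height of a living helper, or $1/\lambda$ if there is none. The level is $\max(0,\lceil\log_2\beta h\rceil)$. It rises only when the lowest helper dies.

When the move is supported, $Y^{\max}$ covers $A\oplus G$ except possibly for a strip of thickness $1/(2\beta)$ along the bottom and the rectangle
$$P=(1-7\delta,1+\delta]\times[-\tfrac12,\tfrac12].$$
Let $w(t)$ be the area of the part of $P$ above height $t-\frac12$ that is not covered by $Y^{\max}$. This function is non-increasing, and it vanishes for $t\ge h$ if there is a helper. For $x=(s,t)\in A$,
$$v(x;Y^{\max})\le\tfrac1{2\beta}+w(t)\,\mathbb I[s>\tfrac12-7\delta].$$
Heavy births into $Y^{\min}$ have intensity $(\lambda e^{\beta v(x;Y^{\max})}-4\lambda)_+$, and $e^{1/2}<2$. Therefore
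$$f\le16\delta\int_0^h\varphi(w(t))\,dt\le32\delta\int_0^{h/2}\varphi(w(t))\,dt.$$

Helpers are born at $(s,t)\in B$ with intensity at least $\varphi(w(t))$. If the level is positive, any helper with $t\le h/2$ lowers it. So $p\ge\frac12\int_0^{h/2}\varphi(w(t))\,dt$, and $f\le64\delta p$. If the level is zero, then $w\le8\delta/\beta$. In that case $\beta v(x;Y^{\max})<\log4$ on $A$, and $f=0$. ∎

### The schedule.

In the bulk we use moves at locations of $\frac18\mathbb Z^2$, and at the edge moves at locations of $4\delta\mathbb Z\times\{0\}$. We keep at distance at least $3$ from $\partial W$ in the first case, and from the corners in the second. Colour the moves with an absolute number $m$ of colours, so that moves of the same colour have disjoint sets $A\cup B$.

Divide positive time into *rounds* $0,1,\dots$ of length $\rho=2mn\sigma$. In each round the colours take turns, and during its turn a move receives $n$ consecutive trials of length $2\sigma$. The integers $n,\sigma$ and an area $v_1$ are chosen as follows.

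| | $v_1$ | $n$ | $\sigma$ |
|---|---|---|---|
| bulk | $(\delta/\mu)^2$ | a large absolute constant | $\lfloor\beta v_1/(16mn)\rfloor$ |
| edge | $\delta/\lambda$ | $\lceil\kappa^{1/1000}\rceil$ | $n^2$ |

In the bulk we have $b_2\ge e^{\mu-1}/\mu$ and $b_2\ge\log(\mu/\lambda)$. Considering $\lambda\le1$ and $\lambda>1$ separately, we find
$$\frac{\beta v_1}{\mu+\log(\mu/\lambda)}\to\infty.\tag{1}$$

The second half of each trial contains a grid of space-time *boxes* $H'\times I$. In the bulk, $H'$ runs through a $\lfloor\mu\rfloor\times\lfloor\mu\rfloor$ array of adjacent squares of side $\delta/\mu$ in $H$, and $I$ runs through $\lfloor\sigma\mu\rfloor$ consecutive intervals of length $1/\mu$. At the edge, $H'=H$, and $I$ runs through $\sigma$ consecutive unit intervals.

A box is an *opportunity* if no light point born during the trial is alive at some moment of $I$ with its grain meeting $H'$. If a trial has opportunities, select the first in some fixed order. The trial is *spoilt* if, at a moment of the trial when the move is supported, a heavy point is born into $Y^{\min}\cap A$ that is alive at some moment of the selected opportunity.

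A location is *lit* for a round if each of its pads contains a point that belongs to $Y^{\max}$ throughout the round. A move *fails* in a round if one of the following occurs.

**(F1)** There is a local accident of one of these kinds:

* one of its trials has no opportunity;
* for one of its grid intervals and one of its own pads, no point is born there with mark at most $\lambda e^{\beta v_1}$ and lifetime greater than $2\rho$;
* at the edge, the condition on $F^1$ in the definition of support is violated during the round;
* the round is round $0$ and an input is not lit.

**(F2)** All its $n$ trials are spoilt.

**(F3)** At the midpoint of one of its trials, $Y^{\min}\cap A$ contains a point born before that trial.

**Proposition 9:**

*Suppose that the inputs of a move at $y$ are lit for round $r$, and that the move does not fail in that round. Then $T\ge r\rho$, and $y$ is lit for round $r+1$.*

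*Proof.* The move is supported throughout the round. Take an unspoilt trial and its selected opportunity $H'\times I$. During $I$ no grain of $Y^{\min}$ meets $H'$. Old points are excluded because (F3) does not occur, new light points because the box is an opportunity, and new heavy points because the trial is unspoilt.

On the other hand, the points in the input pads cover at least half of $H'$. So $Y^{\min}\ne Y^{\max}$ during $I$.

Also $v(x;Y^{\min})\ge v_1$ during $I$ for every $x$ in a pad of $y$. The long-lived points provided by the absence of (F1) are therefore accepted into $Y^{\max}$, and they survive through round $r+1$. ∎

### Failures are rare.

Failures are not independent, so we work with the following notion. A random set $D$ is *$\varepsilon$-sparse* if $\mathbb P[E\subseteq D]\le\varepsilon^{\#E}$ for every finite set $E$. Three rules follow from a union bound or from passing to a large subset.

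1. Suppose that events have probability at most $\varepsilon$, and can be coloured with $k$ colours so that those of each colour are independent. Then the set of those that occur is $\varepsilon^{1/k}$-sparse.
2. A union of $k$ sets, each $\varepsilon$-sparse, is $k\varepsilon^{1/k}$-sparse.
3. In a bipartite graph of maximum degree $k$, the neighbourhood of an $\varepsilon$-sparse set is $k\varepsilon^{1/k}$-sparse.

The next three propositions concern sets of pairs (move, round).

**Proposition 10:**

*The set of failures of type (F1) is $o(1)$-sparse.*

*Proof.* Each such event depends only on points born within bounded distance of the move, in the same or the preceding round. (For round $0$, treat all negative times as the preceding round.) By rule 1 it suffices to show that its probability is $o(1)$.

For a box $b$, let $\Lambda_b$ be the set of all possible light points, with any birth time, whose grains meet the box while they live. If no point of the driving process falls in $\Lambda_b$, then $b$ is an opportunity. Write $\|\cdot\|$ for intensity measure. Chebyshev's inequality, applied to the number of such boxes, gives
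$$\mathbb P[\text{no opportunity in a trial}]\le\frac{1}{\#\{\text{boxes}\}}\max_b\sum_{b'}\big(e^{\|\Lambda_b\cap\Lambda_{b'}\|}-1\big).\tag{2}$$

In the bulk, $\|\Lambda_b\|=\mu(1+\delta/\mu)^2(1+1/\mu)\le\mu+2$. Suppose that two boxes are $j$ grid steps apart in space, in the maximum norm, and have $k$ whole grid intervals between them in time. Then
$$\|\Lambda_b\cap\Lambda_{b'}\|\le(\mu+2)\Big(1-\frac{j\delta}{2\mu}\Big)e^{-k/\mu}.$$
For $k\le\mu$ this is at most $\mu+2-\frac\delta2\max(j,k)$, so these terms contribute at most $C_0e^\mu$ to the sum in (2). Since $e^x-1\le xe^x$, the terms with $k>\mu$ contribute at most $C_0\mu^4e^{\mu/e}\le C_0e^\mu$. There are at least $\sigma\mu^3/8$ boxes. So (2) is at most
$$\frac{C_0e^\mu}{\sigma\mu^3}\le\frac{C_0\,n\,e^\mu}{\beta\mu}=o(1).$$
This is the step that produces the threshold $e^\lambda/\lambda$.

Next, the number of suitable long-lived points in a given pad and grid interval is Poisson with mean $4\delta^2(\lambda/\mu)e^{\beta v_1-2\rho}$. Since $2\rho\le\beta v_1/4$, relation (1) shows that this mean eventually exceeds $e^{\beta v_1/2}$. It also shows that there are eventually at most $(\beta v_1)^2$ choices of pad and interval. So the second kind of accident has probability $o(1)$.

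At the edge, $\|\Lambda_b\cap\Lambda_{b'}\|\le9e^{-k}$, so (2) is at most $C_0/\sigma$. Over $n$ trials this gives $C_0/n=o(1)$. The mean number of suitable long-lived points is $(\delta/\kappa)e^{\delta\kappa-2\rho}$, and $\rho=O(\kappa^{3/1000})$, so the second kind of accident again has probability $o(1)$. By Proposition 3, the condition on $F^1$ is violated with probability at most $8(1+\lambda\rho)e^{-\lambda/8}$. This is $o(1)$ because $\kappa\le e^\lambda$.

Finally, the number of points in a pad that live throughout round $0$ is Poisson, with a mean larger than the one just computed. All such points belong to $Y^{\max}$, so the last kind of accident has probability $o(1)$. ∎

**Proposition 11:**

*The set of failures of type (F2) is $(1-e^{-54KJ})^n$-sparse.*

*Proof.* We use the time-change theorem of Meyer (1971); see also Brown & Nair (1988). It concerns finitely many counting processes $N_i$, no two of which jump together, whose compensators $\Lambda_i$ are continuous and tend to infinity. It states that $N_i(t)=\Pi_i(\Lambda_i(t))$ for *independent* unit Poisson processes $\Pi_i$. On a finite time horizon, the condition at infinity is met by continuing each $N_i$ with an independent Poisson process.

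Condition on all free points and, for each trial, on the light points born in its set $A$ during that trial. This fixes the selected opportunities. Reveal the remaining births and deaths as they happen, with one exception: the lifetime of a heavy point born in the set $A$ of a running trial is revealed at its birth.

Simultaneous trials have disjoint sets $A\cup B$. So neither the births of helpers nor their lifetimes have been revealed in advance, and the rates in Proposition 8 are intensities for this filtration.

Consider finitely many trials that have opportunities. For one whose selected opportunity begins at time $t^*$, let $\Delta_j$ be the part of the trial in $[t^*-j,t^*-j+1)$, for $0\le j\le2\sigma$. A point born in $\Delta_j$ is alive during the opportunity with probability at most $q_j=\min(1,e^{1-j})$, and $\sum_jq_j<3$. By Proposition 8, the total compensator of the spoiling births is at most
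$$K\sum_jq_j\int_{\Delta_j}p\,dt.$$

Apply the time-change theorem, for all the trials at once, to the spoiling births and to the upward and downward jumps of the level in each $\Delta_j$. For a given trial, call the resulting Poisson processes $\Pi$, $\Pi_j^\uparrow$ and $\Pi_j^\downarrow$.

The level makes at most $\Pi_j^\uparrow(16)$ upward jumps in $\Delta_j$, and hence at most $J(1+\Pi_j^\uparrow(16))$ downward jumps. Let $\Gamma_j$ be the time at which $\Pi_j^\downarrow$ first exceeds the latter number. Then $\int_{\Delta_j}p\,dt\le\Gamma_j$, and $\mathbb E\Gamma_j=17J+1$.

So the trial can be spoilt only if $\Pi$ jumps by time $K\sum_jq_j\Gamma_j$. These events are independent for different trials. By Jensen's inequality, the complement of each has probability
$$\mathbb E\exp\Big(-K\sum_jq_j\Gamma_j\Big)\ge e^{-3K(17J+1)}\ge e^{-54KJ}.\qquad∎$$

In the bulk $KJ$ is an absolute constant, so we can make $(1-e^{-54KJ})^n$ as small as we wish by the choice of $n$. At the edge $e^{-54KJ}\ge\kappa^{-1/5000}$, so this quantity is $o(1)$.

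**Proposition 12:**

*The set of failures of type (F3) is $o(1)$-sparse.*

*Proof.* For each move and each integer $k$, define a *cohort*: the points of $Y^{\min}\cap A$ born in $[(k-1)\sigma,k\sigma)$ and alive at time $k\sigma$. For $k\le0$ use the free points instead. Let $R^*$ be the integer part of $\sigma^{-1}$ times the longest residual lifetime in the cohort, with $R^*=0$ for an empty cohort.

By Proposition 4 the cohort has at most $\beta V/\log(\mu/\lambda)$ heavy members, where $V$ is determined by the free points. Set
$$\eta=\Big(1+\mu|A|+\frac{\beta\,\mathbb EV}{\log(\mu/\lambda)}\Big)e^{-\sigma}.$$

In the bulk $V\le5$ and $\log(\mu/\lambda)\ge1/\mu$. By (1) the bracket is at most $C_0(\beta v_1)^4$, so $\eta=o(1)$. At the edge, a location at height $t-\frac12$ is covered from a set of centres of area $t\wedge1$. Proposition 3 then gives
$$\mathbb EV\le3\int_0^{1+1/\lambda}\big(1+\lambda\sigma(t\wedge1)\big)e^{-\lambda(t\wedge1)/2}\,dt\le\frac{C_0\sigma}\lambda,$$
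so $\eta\le C_0\kappa\sigma e^{-\sigma}$. In both versions $n\eta^\zeta=o(1)$ for every fixed $\zeta>0$.

Call a family of cohorts *separated* if the sets $(A\oplus G\oplus G)\times[(k-1)\sigma-1,k\sigma]$ are disjoint. For such a family, condition on all light points. By lack of memory, we may draw the residual lifetimes of the heavy members of each cohort from a fresh list of $\lfloor\beta V/\log(\mu/\lambda)\rfloor$ unit exponentials.

The event $R^*\ge j$ then requires a residual lifetime of at least $j\sigma$, either in this list or among the light points born in $A$ during $[(k-1)\sigma,k\sigma)$. These necessary conditions are unconditionally independent across a separated family. For $j\ge1$ each has probability at most $\eta^j$.

The cohorts split into an absolute number $k_1$ of separated families. Put $\eta_1=\eta^{1/k_1}$. For any distinct cohorts and any integers $j_i\ge1$, we keep the family with the largest sum of the $j_i$ and obtain
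$$\mathbb P[R_i^*\ge j_i\text{ for all }i]\le\eta_1^{\sum_ij_i}.\tag{3}$$

Call a trial *stale* if it witnesses (F3). If a stale trial begins at time $k'\sigma$, then some cohort $k\le k'$ of the same move has $R^*\ge k'-k+1$.

Let $E$ be a given non-empty finite set of trials, and suppose that all are stale. For each move, take its latest trial in $E$ and a corresponding integer interval $[k,k']$. Repeat with its latest trial in $E$ beginning before $k\sigma$, and so on. The intervals obtained for each move are disjoint, and their total size over all moves is some $j\ge\#E$. Given $E$, they are determined by their sequence of sizes, so there are at most $2^j$ possibilities. By (3), once $\eta_1\le\frac14$,
$$\mathbb P[\text{all trials of }E\text{ are stale}]\le\sum_{j\ge\#E}(2\eta_1)^j\le(4\eta_1)^{\#E}.$$
The failures of type (F3) are therefore $4n\eta_1$-sparse. ∎

### Comparison with oriented percolation.

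We now choose *sites* $y_1,\dots,y_N$.

At the edge, they are consecutive locations of the lattice in $[4,L-4]\times\{0\}$. Site $i$ is *active* for a round if $y_i$ is lit. Its moves are the two with input $y_i$.

In the bulk, they form a self-avoiding nearest-neighbour path through all locations of $\frac18\mathbb Z^2$ in $[4,L-4]^2$. Site $i$ is active if every location within three lattice steps of $y_i$, in the $\ell^1$ sense, is lit. Every location within four steps has a move whose inputs are within three steps. To see this, rotate so that its displacement in lattice units is $(j_1,j_2)$ with $j_2\ge|j_1|$. The inputs are then $(j_1\pm1,j_2-2)$, and $|j_1|+1+|j_2-2|\le3$. Assign to site $i$ one such move for each location within four steps.

Call $(i,r)$ *closed* if one of the moves of site $i$ fails in round $r$, and *open* otherwise. Suppose that $(i,r)$ is open, and that either $r=0$ or site $i$ is active for round $r$. By Proposition 9, $T\ge r\rho$, and the neighbouring sites $i\pm1$ are active for round $r+1$.

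By Propositions 10–12 and rules 2 and 3, the closed pairs form a $6^{-4}$-sparse set once $\beta/b_2$, or $\kappa$, exceeds an absolute constant. In the bulk we choose $n$ first, which is legitimate because the constants in the three rules do not depend on it.

It remains to apply the standard contour argument (Durrett, 1984), which needs only sparseness. Consider pairs $(i,r)$ with $1\le i\le N$ and $i+r$ even. Declare those with $r\le0$ to be *reached*. For $r\ge0$, declare $(i\pm1,r+1)$ to be reached whenever $(i,r)$ is reached and open. Attach to each pair the diamond of $\ell^1$-radius one centred there.

Suppose that no pair with $r=t+1$ is reached. The upper boundary of the union of the reached diamonds then contains a self-avoiding path of diamond edges from abscissa $1$ to abscissa $N$, with the union on its right. This path has $k\ge N-1$ steps, and at least half of them go rightwards. Each rightward step is an upper edge of the diamond of a closed pair. So the path specifies at least $k/4$ distinct closed pairs. The probability that such a path exists is at most
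$$(t+2)\sum_{k\ge N-1}3^k6^{-k}=(t+2)\,2^{2-N}.$$

Take $t=\lfloor2^{N/2}\rfloor$. With probability tending to one as $L\to\infty$, some pair in round $t$ is reached and open, and so $T\ge t\rho\ge t$.

In the bulk $N\ge64(L-8)^2$, and at the edge $N\ge(L-8)/(4\delta)$. This proves Theorem 1(d) and (b). The bulk argument never uses $\partial W$, so it also proves Theorem 2(b). ∎

## 5: Conclusion.

For square grains in the plane, the logarithmic duration behind Kendall's estimate holds up to a repulsion of order $b_1(\lambda)$, and fails beyond that order. We end with some consequences and limitations.

(a) The running time is not monotone in the activity. Fix a large $\beta$ and let $\lambda$ increase from zero. Theorem 1 shows that $T$ passes through the orders $\log L$, $e^{\Theta(L^2)}$, $e^{\Theta(L)}$ and $\log L$ again. The last two changes take place at $\lambda=\log\beta+\log\log\beta+O(1)$ and at $\lambda$ of order $\beta$.

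(b) Being nearly Poisson is no protection. The relative entropy of the Poisson process of intensity $\lambda$ with respect to the target is at most $\beta$ times the Poisson mean of the uncovered area of $W\oplus G$. This is $\beta(e^{-\lambda}L^2+O(L))$. At $\beta=Cb_2(\lambda)$, with $\lambda$ large, the limiting bound per unit area is $O(1/\lambda)$. Yet $T$ is exponential in the area.

(c) The lower bounds cannot be avoided by a different rule for updating a lower and an upper pattern. Suppose that a rule uses the same driving points, starts from bounds at least as wide as Kendall's, and at each birth encloses the update of every pattern between its current bounds. By induction its bounds enclose $Y^{\min}$ and $Y^{\max}$. Theorem 2(c) shows that a test retaining more information could, in principle, stop exponentially sooner on the torus.

(d) Our constants are far from practical, and say nothing about the particular parameters of Kendall's figures. We have not shown that either transition is sharp. Nor have we treated other grains or the attractive case.

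(e) In the middle regime, do the trajectories themselves stay apart along the edge for an exponential time? If they do, then no test for coalescence could rescue this coupling there.
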